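# Jacobian Regularization of GAN Training at Finite Strength: Exact Eigenvalue Sets and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Nie and Patel introduced Jacobian regularization (JARE) for generative adversarial networks (GANs). They showed that, as its strength $\gamma$ tends to infinity, the eigenvalues of the training Jacobian behave like those of $-\gamma P^TP$, where $P$ is the mixed block of the Hessian. We replace this limit by sharp results for every finite $\gamma$ and every $P$. We determine exactly which eigenvalues can occur, find the best constant in a universal bound on their phase, and obtain the worst-case local iteration complexity up to absolute constants. We also give a sharp error term for the limit theorem, in a form valid at every critical point of a smooth zero-sum game. Finally, we show that a periodic step size accelerates JARE to the order of the optimal primal–dual methods.

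## 1 INTRODUCTION

Near an equilibrium, GAN training is governed by the eigenvalues of a Jacobian. Nie and Patel (2019) identified two ways in which these eigenvalues slow it down: a large ratio of imaginary to real part (the *Phase Factor*) and a large spread of moduli (the *Conditioning Factor*). They proposed JARE to control both. Let $P$ be the generator–discriminator block of the Hessian and $Q$ the discriminator block. Their main result, Theorem 5 of their paper, says that in the limit $\gamma\to\infty$ the Jacobian of JARE has the eigenvalues of $-\gamma P^TP$, whatever $Q$ is.

This limit gives no rate for any actual run, because it has no error term and the admissible step size vanishes as $\gamma$ grows. Moreover, $P^TP$ is singular whenever the discriminator has more parameters than the generator. The limit then does not even decide stability.

In this paper we analyze JARE at every finite $\gamma$, with no rank or commutativity assumption.

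- We find the exact set of eigenvalues that occur for given $P$, $\gamma$ and a bound on $\|Q\|$ (Theorem 1).
- We bound the Phase Factor with the best constant (Theorem 2). There is a transition at $\gamma\|Q\|=4$, beyond which the curvature of the discriminator creates additional rotation.
- We prove that every $\gamma>0$ is stable, and give matching upper and lower bounds on the number of iterations (Theorem 3).
- We prove the limit theorem with a sharp error term, in a form that needs no realizability assumption (Theorem 4).
- We accelerate JARE by changing only its step sizes (Theorem 5).

## 2 RELATED WORK

**Local convergence of GANs.** Nagarajan and Kolter (2017) and Mescheder et al. (2018) derived the block form of the Jacobian and proved local stability, including on manifolds of equilibria. The former also treated a generator-only regularizer of strength at most of order $1/\|Q\|$. Fiez and Ratliff (2021) studied timescale separation, and Liang and Stokes (2019) gave rates in the strongly convex–concave and bilinear cases.

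**General differentiable games.** In two-player zero-sum games, JARE has the same form as symplectic gradient adjustment with a fixed positive sign (Balduzzi et al., 2018) and linearized competitive gradient descent (Schäfer and Anandkumar, 2019). Letcher et al. (2019) proved local convergence for a small adjustment parameter. Gemp and Mahadevan (2018) studied the same correction for linear–quadratic GANs. We know of no earlier sharp analysis at general GAN equilibria between small $\gamma$ and $\gamma=\infty$.

**Accelerated methods.** Consider games $\phi^TP\theta-h(\theta)$, where $h$ is $L$-smooth and $\mu$-strongly convex, and let $\chi$ be the ratio of the extreme nonzero eigenvalues of $P^TP$. First-order methods need, and can achieve, order $\sqrt{\chi L/\mu}\,\log(1/\epsilon)$ multiplications by $P$ and $P^T$ (Salim et al., 2022; Kovalev and Borodich, 2024; Li and Grigas, 2026). Theorem 5 shows that JARE reaches this order locally. It uses Chebyshev steps (Young, 1953), the spectral viewpoint of Azizian et al. (2020), and the use of cyclical steps for clustered spectra (Goujaud et al., 2022).

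**Matrix perturbation theory.** The unregularized Jacobian is a saddle point matrix of the kind studied by Benzi and Simoncini (2006). After our reduction to a symmetric quadratic pencil, the eigenvalue set in Theorem 1 is an instance of the problem of Wielandt (1955) on sums of normal matrices. The logarithmic matching argument in Theorem 4, and the triangular matrix behind its sharpness, follow Kahan (1975).

## 3 BACKGROUND

### 3.1 JARE AND ITS JACOBIAN

Consider $\min_{\phi\in\mathbb R^m}\max_{\theta\in\mathbb R^n}f(\phi,\theta)$ with $f\in C^3$. With strength $\gamma>0$ and step size $\eta>0$, JARE is the update

$$
\phi^+=\phi-\eta\nabla_\phi\Big(f+\tfrac\gamma2\|\nabla_\theta f\|^2\Big),\qquad
\theta^+=\theta+\eta\nabla_\theta\Big(f-\tfrac\gamma2\|\nabla_\phi f\|^2\Big).
$$

At a critical point $w^*$ of $f$, put

$$B=\nabla^2_{\phi\phi}f,\qquad P=\nabla^2_{\phi\theta}f,\qquad C=-Q=-\nabla^2_{\theta\theta}f,\qquad S=P^TP.$$

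The derivative of the update at $w^*$ is $I-\eta M$, where

$$
M=\begin{bmatrix}I&-\gamma P\\ \gamma P^T&I\end{bmatrix}\begin{bmatrix}B&P\\-P^T&C\end{bmatrix}.\tag{1}
$$

The Jacobian of Nie and Patel is $A=-M$. Below, "eigenvalue" without qualification refers to $M$, and matrix norms are spectral norms.

For a GAN, $f=\mathbb E\,g_1(D_\theta(x))+\mathbb E\,g_2(D_\theta(G_\phi(\xi)))$. Nie and Patel assume that at $w^*$ the generator reproduces the data and the discriminator vanishes near their support. They also assume $g_1'(0)=-g_2'(0)\ne0$ and $g_1''(0)+g_2''(0)<0$. Their Lemma 3 then gives

$$B=0,\qquad C\succeq0.$$

We call any critical point with these two properties a *GAN equilibrium*.

Let $\mathcal V$ be the orthogonal complement of $\ker P\cap\ker C$ in $\ker P$. It consists of discriminator directions that have curvature but do not interact with the generator. For $0<\sigma\le\Sigma$, $L>0$ and $\mu\in(0,L]\cup\{\infty\}$, let $\mathcal G=\mathcal G(\sigma,\Sigma,\mu,L)$ be the class of GAN equilibria, of any dimensions, such that:

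- the nonzero singular values of $P$ lie in $[\sigma,\Sigma]$;
- $\|C\|\le L$;
- $y^TCy\ge\mu\|y\|^2$ on $\mathcal V$, where $\mu=\infty$ means $\mathcal V=\{0\}$.

Every GAN equilibrium belongs to such a class. We write $\chi=\Sigma^2/\sigma^2$.

### 3.2 FROM EIGENVALUES TO RATES

For step sizes $\eta_1,\dots,\eta_d$ repeated periodically, define

$$\rho=\max_{\lambda\ne0}\ \prod_{j=1}^d|1-\eta_j\lambda|,$$

where $\lambda$ ranges over the nonzero eigenvalues. The following standard fact (compare Mescheder et al., 2018) makes $\rho$ a rate for the nonlinear iteration.

**Lemma 1.** *Let $w^*$ be a GAN equilibrium, or a critical point at which $M$ is invertible. Suppose that the critical points of $f$ contain a $C^1$ manifold through $w^*$ with tangent space $\ker M$. If $\rho<\rho'<1$, then JARE started near $w^*$ converges to a critical point, with error $O(\rho'^{\,k})$ after $k$ periods.*

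*Proof:* See Appendix A.1. □

The manifold hypothesis is automatic when $M$ is invertible. None of our eigenvalue bounds uses it.

## 4 A SIMPLE GAN EXAMPLE

Take the logistic loss $g_1(t)=g_2(-t)=-\log(1+e^{-t})$. Given $P$ and $C\succeq0$, let the data and the latent variable both have law $\mathcal N(0,2C)$, and set

$$D_\theta(x)=\theta^Tx,\qquad G_\phi(\xi)=\xi-2P^T\phi .$$

**Lemma 2.** *The origin satisfies the assumptions of Nie and Patel and has Hessian blocks $B=0$, $P$ and $Q=-C$. If $P$ and $C$ are diagonal, a coordinate with $S_{ii}=s>0$ and $C_{ii}=c$ contributes the eigenvalues*

$$\lambda=\gamma s+\frac c2\pm\sqrt{\gamma sc+\frac{c^2}4-s},\tag{2}$$

*and a discriminator coordinate with $s=0$ contributes $\lambda=c$.*

*Proof:* See Appendix A.2. □

Thus every pair $(P,C)$ used in our lower bounds comes from a GAN.

The example shows two effects that the limit hides. For $c>0$, the eigenvalues (2) differ from $\gamma s$ by order $\sqrt\gamma$. Also, the eigenvalues with $s=0$ stay fixed while the others grow, so a large $\gamma$ worsens the conditioning.

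In diagonal examples we always have $(\operatorname{Im}\lambda)^2\le\operatorname{Re}\lambda/\gamma$. We will see that this fails when $S$ and $C$ do not commute.

## 5 JARE IN GENERAL GANS

### 5.1 THE EXACT EIGENVALUE SET

The matrix $M$ contains the product $PC$. The corresponding terms cancel in its characteristic polynomial, which leaves a symmetric quadratic pencil. Define

$$d_s(\lambda)=(\lambda-\gamma s)^2+s,\qquad \Psi(\lambda)=(\lambda I-\gamma S)^2+S-\lambda C .$$

**Theorem 1.** *At every GAN equilibrium,*

$$\det(\lambda I-M)=\lambda^{m-n}\det\Psi(\lambda)\qquad(\lambda\neq0).\tag{3}$$

*Now fix $P$, $\gamma$ and $L>0$. A complex number $\lambda\ne0$ is an eigenvalue for some $C$ with $0\preceq C\preceq LI$ if and only if either $d_s(\lambda)=0$ for some $s\in\operatorname{spec}S$, or*

$$\operatorname{conv}\Big\{\frac{\lambda}{d_s(\lambda)}:s\in\operatorname{spec}S\Big\}\ \cap\ \Big[\frac1L,\infty\Big)\ne\emptyset .\tag{4}$$

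*Every such $\lambda$ is attained by a matrix $C$ of rank at most one.*

*Proof:* See Appendix B.1. □

The proof also covers $\gamma=0$, which is simultaneous gradient descent.

### 5.2 THE PHASE FACTOR

The next bound involves neither $P$ nor the dimensions.

**Theorem 2.** *At a GAN equilibrium with $\|C\|\le L$, every nonzero eigenvalue has positive real part and satisfies*

$$
\operatorname{Re}\lambda\cdot\sin^2(\arg\lambda)\ \le\ \omega:=
\begin{cases}\dfrac1\gamma,&\gamma L\le4,\\[2mm]
\dfrac{L^2}{8(L-2/\gamma)},&\gamma L>4.\end{cases}
$$

*For every $\gamma$ and $L$, the constant $\omega$ is best possible, already for $m=n=2$.*

*Proof:* See Appendix B.2. □

For $\gamma L\le4$, the worst case is the bilinear game $C=0$. For $\gamma L>4$, the worst case has two nearby singular values of $P$ coupled through $C$. As $\gamma\to\infty$, the constant $\omega$ tends to $L/8$, whereas its counterpart for diagonal examples tends to zero.

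### 5.3 THE CONDITIONING FACTOR

Define

$$
\alpha=\min\Big\{\mu,\ \gamma\sigma^2,\ \frac{\sigma^2+\gamma^2\sigma^4}{L}\Big\},\qquad
\Lambda=L+2\gamma\Sigma^2+\frac1\gamma .
$$

**Theorem 3.** *For every $\gamma>0$ and every equilibrium in $\mathcal G$, each nonzero eigenvalue satisfies*

$$\operatorname{Re}\lambda\ge\frac\alpha{64},\qquad |\lambda|^2\le\Lambda\operatorname{Re}\lambda .$$

*Hence the constant step size $\eta=1/\Lambda$ gives $\rho\le1-\alpha/(128\Lambda)$.*

*Conversely, $\mathcal G$ contains a single equilibrium at which $\rho\ge1-16\alpha/\Lambda$ for every $\gamma>0$ and every constant step size.*

*Proof:* See Appendix B.3. □

The worst-case number of iterations per constant-factor reduction of the error is therefore of order $\Lambda/\alpha$. Optimizing over $\gamma$ gives the following.

**Corollary 1.** *Up to absolute constant factors,*

$$
\inf_{\gamma>0}\frac\Lambda\alpha\ \asymp\ \chi+\frac{L+\Sigma}{\mu}+\min\Big\{\frac{L^2}{\sigma^2},\ \chi\sqrt{\frac L\mu}\Big\}.
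$$

*Proof:* See Appendix B.4. □

When $\mu=\infty$, only $\chi$ remains. This is a quantitative form of the conclusion of Nie and Patel that the conditioning of $P^TP$ is all that matters. When $\mu<\infty$, the cost $\Lambda/\alpha$ diverges linearly as $\gamma\to\infty$, and no choice of $\gamma$ removes the worst-case dependence on $Q$.

## 6 EXTENSIONS TO GENERAL GAMES AND STEP SIZES

### 6.1 THE LIMIT THEOREM WITH A SHARP ERROR TERM

We now allow arbitrary symmetric $B$ and $C$. Let $p_1\ge\dots\ge p_{m+n}\ge0$ be the square roots of the eigenvalues of $\operatorname{diag}(PP^T,P^TP)$. Write the eigenvalues of $M$, with multiplicity, as

$$\lambda_j=\gamma z_j^2,\qquad \operatorname{Re}z_1\ge\dots\ge\operatorname{Re}z_{m+n}\ge0.$$

**Theorem 4.** *At any critical point and for any $\gamma>0$, let*

$$\delta=\sqrt{\max\{\|B\|,1/\gamma\}\cdot\max\{\|C\|,1/\gamma\}} .$$

*Then, for every $j$,*

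$$\min_i|z_j-p_i|\le\delta,\qquad |z_j-p_j|\le\big(3+\lceil\log_2(m+n)\rceil\big)\,\delta .\tag{5}$$

*Both bounds are sharp among GAN equilibria in the following sense. For every $\gamma$, the first can hold with equality. For every $\gamma$ and $n\ge3$, there is a GAN equilibrium with $m=n$ and*

$$\min_j|z_j-p_1|\ge\frac{\ln n-1}{9}\,\delta .$$

*Proof:* See Appendix C.1. □

At a GAN equilibrium, $\delta=\max\{1/\gamma,\sqrt{\|Q\|/\gamma}\}$ tends to zero as $\gamma\to\infty$. So Theorem 4 contains the limit theorem of Nie and Patel and makes it uniform in $P$. By (2), the order $\gamma^{-1/2}$ cannot be improved even for a fixed scalar example.

The theorem also shows how large $\gamma$ should be for the spectrum to separate. Put

$$\gamma_0=\max\{4/\sigma,\ 16L/\sigma^2\}.$$

**Corollary 2.** *Let $\gamma\ge\gamma_0$. At an equilibrium in $\mathcal G$, each nonzero eigenvalue is either real and in $[\mu,\gamma\sigma^2/16]$, or of the form $\gamma z^2$ with $\operatorname{dist}(z,[\sigma,\Sigma])\le\delta\le\sigma/4$. If $\sigma<\Sigma$, then as $\gamma\to\infty$,*

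$$\sup_{\mathcal G}\ \max_{\lambda\neq0}\frac{|\operatorname{Im}\lambda|}{\operatorname{Re}\lambda}=(1+o(1))\sqrt{\frac{L}{8\gamma\sigma^2}} .$$

*Proof:* See Appendix C.2. □

In diagonal examples this ratio is at most $1/(\gamma\sigma)$. The worst-case Phase Factor therefore decays more slowly than those examples suggest.

### 6.2 ACCELERATION BY STEP SIZES

**Theorem 5.** *Let $\gamma\ge\gamma_0$ and $J=\lceil\frac14\sqrt{\gamma\sigma^2/\mu}\,\rceil$. There is an explicit periodic sequence of positive step sizes, of period at most $(49J+8)\sqrt\chi$, for which $\rho\le1/2$ at every equilibrium in $\mathcal G$.*

*For any $\gamma>0$, the sequence with $J=0$ also gives $\rho\le1/2$ at every critical point where $P$ is square, all its singular values lie in $[\sigma,\Sigma]$, and $\delta\le\sigma/4$.*

*Proof:* See Appendix C.3. □

Replacing $f(\phi,\theta)$ by $f(t\phi,\theta)$ multiplies $P$ by $t$ and preserves $\chi$, $\mu$ and $L$. We can thus arrange $\sigma\le4L$, and then $\gamma=\gamma_0$ gives $J=\lceil\sqrt{L/\mu}\,\rceil$. Under the hypothesis of Lemma 1, JARE reaches accuracy $\epsilon$ locally in

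$$O\Big(\sqrt{\chi\,(1+L/\mu)}\ \log\frac1\epsilon\Big)$$

iterations as $\epsilon\to0$. This is the order of the optimal methods cited in Section 2.

## 7 DISCUSSION AND CONCLUSIONS

At a GAN equilibrium, JARE is linearly stable transverse to $\ker M$ for every $\gamma$, provided the step size is small enough. Its eigenvalue set, worst-case phase and worst-case rate are given by Theorems 1–3. Theorem 4 measures the distance to the limit $\gamma\to\infty$.

Nie and Patel left the analysis of their first-order *adversarial extrapolation* method to future work. It uses the gradients $\nabla_\phi f(\phi,\theta+\frac\gamma2\nabla_\theta f)$ and $\nabla_\theta f(\phi-\frac\gamma2\nabla_\phi f,\theta)$. It fixes every critical point, and by the chain rule its matrix there is (1) with $\gamma/2$ in place of $\gamma$. All our results therefore apply to it.

Our results are local and assume exact gradients. Theorem 3 is tight up to absolute constants, and Theorem 5 matches the known optimal order without improving on it. The example that forces the logarithm in (5) has $\gamma\|Q\|\le2$. We do not know whether the full factor is needed at GAN equilibria with $\gamma\|Q\|$ large.

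# Appendix

## A Proofs in Sections 3 and 4

### A.1 Proof of Lemma 1

Let $\mathcal Z=\ker M$. We first show that $M$ maps $\mathcal Z^\perp$ bijectively onto itself. This is trivial if $M$ is invertible, so consider a GAN equilibrium and write (1) as $M=\Gamma M_0$.

The matrix $\Gamma$ is the identity plus a skew-symmetric matrix, so it is invertible. If $M_0(x,y)=0$, then $Py=0$ and $Cy=P^Tx$. Hence $y^TCy=0$, which gives $Cy=0$ and $P^Tx=0$. Thus
$$\mathcal Z=\ker P^T\times(\ker P\cap\ker C).$$
Both $\Gamma^T-I$ and $M_0^T$ vanish on $\mathcal Z$, so $M^T$ does too. The range of $M$ is therefore $\mathcal Z^\perp$, as claimed.

Take $w^*=0$. Write the manifold as the graph of $\psi:\mathcal Z\to\mathcal Z^\perp$ near $0$, and write nearby points as $w=v+\psi(v)+e$ with $v\in\mathcal Z$ and $e\in\mathcal Z^\perp$. The map for one period is $C^1$, fixes the graph, and has derivative $T=\prod_j(I-\eta_jM)$ at $0$. Consequently, as $w\to0$,
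$$v^+=v+o(\|e\|),\qquad e^+=Te+o(\|e\|).$$

Choose a norm on $\mathcal Z^\perp$ in which $T$ has norm less than $\rho'$. In a small neighborhood, $e$ contracts by the factor $\rho'$ and the increments of $v$ are geometrically summable. An orbit that starts close enough stays in that neighborhood and converges at the stated rate. □

### A.2 Proof of Lemma 2

At the origin the two distributions agree and $D_\theta\equiv0$. Since $g_1(t)=-\log2+t/2-t^2/8+O(t^4)$, the conditions on $g_1,g_2$ hold, and
$$f=-2\log2+\phi^TP\theta-\tfrac12\theta^TC\theta+O(\|(\phi,\theta)\|^4).$$
In the diagonal case, a coordinate with $s>0$ gives a $2\times2$ block of $M$ with trace $2\gamma s+c$ and determinant $s+\gamma^2s^2$. This yields (2). A discriminator coordinate with $s=0$ gives the $1\times1$ block $c$. □

## B Proofs in Section 5

### B.1 Proof of Theorem 1

With $B=0$,
$$\lambda I-M=\begin{bmatrix}\lambda I-\gamma PP^T&-P(I-\gamma C)\\ P^T&\lambda I-\gamma S-C\end{bmatrix}.$$
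For all but finitely many $\lambda$ we have
$$\det(\lambda I-\gamma PP^T)=\lambda^{m-n}\det(\lambda I-\gamma S),\qquad P^T(\lambda I-\gamma PP^T)^{-1}P=(\lambda I-\gamma S)^{-1}S.$$
Take the Schur complement of the upper left block and multiply it on the left by $\lambda I-\gamma S$. The result is
$$(\lambda I-\gamma S)(\lambda I-\gamma S-C)+S(I-\gamma C)=\Psi(\lambda).$$
This proves (3) for these $\lambda$, and hence for all $\lambda\ne0$ by continuity.

If some $d_s(\lambda)$ vanishes, then $\lambda$ is attained with $C=0$. Otherwise $\Delta=(\lambda I-\gamma S)^2+S$ is invertible.

Suppose that $\Delta y=\lambda Cy$ with $y\ne0$. Then $u=Cy\ne0$. Since $C^2\preceq LC$,
$$u^*(\lambda\Delta^{-1})u=y^*Cy\ge\|u\|^2/L.$$
Expanding $u$ in an orthonormal eigenbasis $v_1,\dots,v_n$ of $S$ gives (4).

Conversely, suppose that $\sum_j\pi_j\lambda/d_{s_j}(\lambda)=1/c$, where $\pi$ is a probability vector, $Sv_j=s_jv_j$ and $0<c\le L$. Put $v=\sum_j\sqrt{\pi_j}\,v_j$ and $C=cvv^T$. For $y=\Delta^{-1}v$ we get $\lambda Cy=v=\Delta y$. So $\lambda$ is an eigenvalue. □

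**Identities used below.** Let $\lambda=a+ib=re^{i\vartheta}\neq0$ be an eigenvalue, and let $y$ be a unit vector with $\Psi(\lambda)y=0$. Write
$$\langle X\rangle=y^*Xy,\qquad R=\gamma S,\qquad K=R^2+R/\gamma,\qquad c=\langle C\rangle.$$
Then $\lambda$ is a root of the real quadratic $\lambda^2-(2\langle R\rangle+c)\lambda+\langle K\rangle$. If $\lambda$ is real, this gives
$$0<\lambda\le2\langle R\rangle+c.\tag{6}$$
If $\lambda$ is not real, the other root is $\bar\lambda$, so
$$a=\langle R\rangle+c/2,\qquad r^2=\langle K\rangle.\tag{7}$$
In that case $\langle K\rangle>0$ forces $\langle R\rangle>0$, and hence $a>0$.

### B.2 Proof of Theorem 2

**Upper bound.** Positivity of the real part was just shown. The inequality is trivial for real $\lambda$, so assume $b\ne0$.

We have $Cy=(\lambda I-2R+K/\lambda)y$. By (7),
$$e^{i\vartheta}(C-cI)y=\Big[-2e^{i\vartheta}(R-\langle R\rangle I)+\frac{K-r^2I}{r}\Big]y.$$
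The matrix in brackets is diagonal in an eigenbasis of $S$, with imaginary part $-2\sin\vartheta\,(R-\langle R\rangle I)$. With $V=\langle R^2\rangle-\langle R\rangle^2$, it follows that
$$4V\sin^2\vartheta\le\|(C-cI)y\|^2=\|Cy\|^2-c^2\le c(L-c).$$
Again by (7),
$$V=r^2-\frac{\langle R\rangle}\gamma-\Big(a-\frac c2\Big)^2\ge b^2+ac-\frac{c^2}4-\frac a\gamma .$$

Put $\nu=a\sin^2\vartheta$, so that $b^2\sin^2\vartheta=\nu^2/\cos^2\vartheta$. The last two displays give
$$c^2\cos^2\vartheta+\frac{4\nu^2}{\cos^2\vartheta}-\frac{4\nu}\gamma\le c(L-4\nu).\tag{8}$$

We always have $\omega\ge1/\gamma$, because $(L-4/\gamma)^2\ge0$. So we may assume $\nu>1/\gamma$. The left side of (8) is then at least
$$c^2\cos^2\vartheta+\frac{4\nu(\nu-1/\gamma)}{\cos^2\vartheta},$$
which is positive and at least $4c\sqrt{\nu(\nu-1/\gamma)}$. Hence $c>0$ and
$$L-4\nu\ge4\sqrt{\nu(\nu-1/\gamma)}>0 .$$
This forces $\gamma L>4$. Squaring gives $8\nu(L-2/\gamma)\le L^2$, as required.

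**Sharpness.** If $\gamma L\le4$, take $C=0$ and let $s\to\infty$ in (2). Then $\nu\to1/\gamma$.

If $\gamma L>4$, put $\beta=L/2-1/\gamma>L/4$. Then $\omega=L^2/(16\beta)<\beta$. Let $t=\sqrt{\beta-\omega}$, and for large $h$ take $P=S^{1/2}$ with
$$\gamma S=\operatorname{diag}(h^2+th,\ h^2-th),\qquad C=\frac L2\begin{bmatrix}1&1\\1&1\end{bmatrix}.\tag{9}$$
Then
$$h^{-2}\Psi(h^2+hu)=\operatorname{diag}\big((u-t)^2,(u+t)^2\big)+h^{-2}S-(1+u/h)C .$$
Its determinant is a monic quartic in $u$. As $h\to\infty$, its coefficients converge to those of
$$\big((u-t)^2-\beta\big)\big((u+t)^2-\beta\big)-\frac{L^2}4=(t^2-u^2-\beta)^2-4\beta u^2-\frac{L^2}4 .$$
This polynomial vanishes at $u=i\sqrt\omega$. By continuity of roots, there is an eigenvalue
$$\lambda=h^2+h\big(i\sqrt\omega+o(1)\big),\tag{10}$$
and for this eigenvalue $\nu\to\omega$. □

### B.3 Proof of Theorem 3

Write $g=\gamma\sigma^2$, $k(s)=s+\gamma^2s^2$ and $k_0=k(\sigma^2)$. Thus $\alpha=\min\{\mu,g,k_0/L\}$.

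**Real eigenvalues.** By (6), $0<\lambda\le\Lambda$. We claim that
$$\lambda\ge\min\{\mu,\ g/2,\ k_0/(4L)\}.\tag{11}$$
Take $y$ real. The symmetric matrix $\Psi(\lambda)$ acts as $\lambda^2I$ on $\ker P\cap\ker C$, so $y$ is orthogonal to that space. Write $y=y_0+y_1$ with $y_0\in\mathcal V$ and $y_1\perp\ker P$. By symmetry,
$$0=(y_1-y_0)^T\Psi(\lambda)y=y_1^T\Psi(\lambda)y_1+\lambda\,y_0^T(C-\lambda I)y_0 .$$
If (11) fails, then $d_s(\lambda)\ge k_0/4>\lambda L$ for all $s\ge\sigma^2$, and $\lambda<\mu$. Each term on the right is then positive unless its vector is zero. This contradicts $y\ne0$.

**Non-real eigenvalues.** By (7),
$$r^2=\langle K\rangle\le(\gamma\Sigma^2+1/\gamma)\langle R\rangle\le\Lambda a .$$

For the lower bound on $a$, let $\pi_s$ be the squared norm of the component of $y$ in the $s$-eigenspace of $S$. From (7) and $\Psi(\lambda)y=0$,
$$\sum_s\pi_sk(s)=r^2,\qquad \sum_s\pi_s|d_s(\lambda)|^2=r^2\|Cy\|^2 .$$
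Call $s$ *large* if $k(s)\ge4r^2$. Both roots of $d_s$ have modulus $\sqrt{k(s)}$. So a large $s$ satisfies $|d_s(\lambda)|\ge k(s)/4$, and also $k(s)\ge k_0$ because $s\neq0$.

If the large $s$ contribute at least $r^2/2$ to the first sum, the second sum gives
$$\|Cy\|^2\ge k_0/32.\tag{12}$$
Since $\|Cy\|^2\le Lc\le2La$, we obtain $a\ge k_0/(64L)$.

Otherwise, the $s$ with $0<k(s)<4r^2$ contribute more than $r^2/2$. Their total weight then exceeds $1/8$, so $a\ge\langle R\rangle\ge g/8$.

**The rate.** Both eigenvalue bounds now hold in all cases. For $\eta=1/\Lambda$,
$$|1-\eta\lambda|^2\le1-\frac{\operatorname{Re}\lambda}{\Lambda}\le1-\frac{\alpha}{64\Lambda},$$
which gives $\rho\le1-\alpha/(128\Lambda)$.

**The converse.** Take the diagonal example whose pairs $(s,c)$ are
$$(\sigma^2,0),\quad(\sigma^2,L),\quad(\Sigma^2,0),\quad(0,\mu),$$
omitting the last if $\mu=\infty$. We may assume $\rho<1$. Then $\eta|\lambda|^2<2\operatorname{Re}\lambda$ for every eigenvalue.

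The third pair gives $\eta(\gamma\Sigma^2+1/\gamma)<2$. The eigenvalues of the second pair have sum at least $L$ and product $k_0$. One has modulus at least $L/2$, so $\eta L<4$, and the other has modulus at most $2k_0/L$. In particular, $\eta\Lambda<8$.

The first and last pairs give real parts $g$ and $\mu$. So some eigenvalue has real part at most $2\alpha$, and $\rho\ge1-2\eta\alpha\ge1-16\alpha/\Lambda$. □

### B.4 Proof of Corollary 1

**Lower bound.** We always have $\Lambda/\alpha\ge2\chi$ and $\Lambda/\alpha\ge(L+\Sigma)/\mu$. If $\mu=\infty$, then $\Lambda/\alpha\to2\chi$ as $\gamma\to\infty$, which settles that case. Assume from now on that $\mu\le L$.

If $\gamma\sigma\le1$, then $k_0\le2\sigma^2$, so $\Lambda/\alpha\ge L^2/(2\sigma^2)$. If $\gamma\sigma>1$, then $k_0\le2g^2$ and $\alpha\le\sqrt{\mu k_0/L}\le g\sqrt{2\mu/L}$. Since $\Lambda\ge2g\chi$, this gives $\Lambda/\alpha\ge\chi\sqrt{L/\mu}$.

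**Upper bound.** The choice $\gamma=1/(L+\Sigma)$ gives
$$\frac\Lambda\alpha\le\frac{3(L+\Sigma)}\mu+6\chi+\frac{6L^2}{\sigma^2}.$$
If $\sigma^2\ge\mu L$, the last term is at most $6L/\mu$ and we are done.

If $\sigma^2<\mu L$, we may instead choose $\gamma$ so that $g=\sqrt{\mu L}$. Then $\alpha=\mu$ and $1/\gamma\le L$, so $\Lambda/\alpha\le2L/\mu+2\chi\sqrt{L/\mu}$. Taking the better of the two choices proves the claim. □

## C Proofs in Section 6

### C.1 Proof of Theorem 4

**A nearly symmetric square root.** For $t>0$, put
$$X=\begin{bmatrix}(t/\gamma)I&-P\\P^T&(t\gamma)^{-1}I\end{bmatrix},\qquad
Y=\begin{bmatrix}B/t&P\\-P^T&tC\end{bmatrix},\qquad
Z=\begin{bmatrix}0&X\\Y&0\end{bmatrix}.$$
With $D=\operatorname{diag}(tI_m,I_n)$, multiplication shows that $XY=D(M/\gamma)D^{-1}$. Since $\det(zI-Z)=\det(z^2I-XY)$, the spectrum of $Z$ consists of the numbers $\pm z_j$.

Write $Z=H+E$, where
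$$H=\begin{bmatrix}0&W^T\\W&0\end{bmatrix},\qquad W=\begin{bmatrix}0&P\\-P^T&0\end{bmatrix}.$$
The matrix $H$ is symmetric with spectrum $\{\pm p_i\}$, and
$$\|E\|=\max\big\{t\max\{\|C\|,1/\gamma\},\ t^{-1}\max\{\|B\|,1/\gamma\}\big\}.$$
Choose $t$ to make the two terms equal, so that $\|E\|=\delta$.

**The first bound.** If $v$ is a unit vector with $Zv=z_jv$, then $\|(z_jI-H)v\|\le\delta$. So $z_j$ lies within $\delta$ of some $\pm p_i$. Because $\operatorname{Re}z_j\ge0$, it also lies within $\delta$ of $p_i$.

**The second bound.** Pass to a unitary basis in which $Z=Z_0+U$, with $Z_0$ diagonal and $U$ strictly upper triangular. Then $U/2$ is the strictly upper triangular part of $(Z-Z^*)/2$, a matrix of norm at most $\delta$.

Bisect the index set repeatedly. This splits $(U+U^*)/2$ into $1+\lceil\log_2(m+n)\rceil$ block diagonal matrices, one per level. Each nonzero block has the form $\begin{bmatrix}0&F\\F^*&0\end{bmatrix}$, where $F$ is a submatrix of $(Z-Z^*)/2$. So each level has norm at most $\delta$.

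Also $\|(Z+Z^*)/2-H\|\le\delta$. Therefore
$$\|\operatorname{Re}Z_0-H\|\le\big(2+\lceil\log_2(m+n)\rceil\big)\delta.$$
Weyl's inequality bounds $|\operatorname{Re}z_j-p_j|$ by the same quantity. Adding $|\operatorname{Im}z_j|\le\delta$ proves (5).

**Sharpness of the first bound.** Take $m=n=1$, $B=P=0$ and $C=L\ge1/\gamma$. Then $z_1=\sqrt{L/\gamma}=\delta$, while all $p_i$ vanish.

**Necessity of the logarithm.** It suffices to treat $\gamma=1$. Indeed, replacing $(P,C,1)$ by $(P/\gamma,C/\gamma,\gamma)$ divides $z_j$, $p_j$ and $\delta$ by $\gamma$.

Let $a_k=1/k$ for $k\ge1$ and $a_k=0$ otherwise. Let $N=(a_{j-i})_{i,j=1}^n$ and $N_\pm=(N\pm N^T)/2$. Testing on the all-ones vector gives
$$\lambda_{\max}(N_+)\ge\sum_{k=1}^{n-1}\frac{n-k}{nk}\ge\ln n-1.$$

We use Hilbert's inequalities: the matrices $(1/(i+j-1))_{i,j\ge1}$ and $(1/(j-i))_{i\neq j}$, the latter with zero diagonal, have norm at most $\pi$. The second gives $\|N_-\|\le\pi/2$. The sums of $a_{k-i}a_{k-j}$ and of $a_{i-k}a_{j-k}$ over all $k\in\mathbb Z$ agree, so
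$$(N^TN-NN^T)_{ij}=\sum_{k>n}a_{k-i}a_{k-j}-\sum_{k\le0}a_{i-k}a_{j-k}.$$
This is a difference of two Gram matrices, each of norm at most $\pi^2$ by the first inequality. Its norm is therefore at most $\pi^2$. Hence
$$\Omega:=N^TN-N_+^2=\tfrac12(N^TN-NN^T)-N_-^2\quad\text{satisfies}\quad\|\Omega\|\le3\pi^2/4<8 .$$

For large $h$, put $T=h^2I+hN/3$ and define
$$S=\big(T^TT+\tfrac14I\big)^{1/2}-\tfrac12I,\qquad P=S^{1/2},\qquad C=T+T^T-2S .$$
Expanding the square root for fixed $n$ and $h\to\infty$ gives
$$S=h^2I+\frac h3N_++\frac{\Omega}{18}-\frac I2+O(h^{-1}),\qquad C=I-\frac\Omega9+O(h^{-1}).$$
So $0\preceq C\preceq2I$ for large $h$. With $B=0$ this is a GAN equilibrium, and $\delta\le\sqrt2$.

Since $S^2+S=T^TT$, the pencil factors as
$$\Psi(\lambda)=(\lambda I-T^T)(\lambda I-T).$$
The matrix $N$ is nilpotent, so by (3) all $2n$ eigenvalues equal $h^2$. Thus every $z_j$ equals $h$. On the other hand,
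$$p_1=h+\lambda_{\max}(N_+)/6+O(h^{-1}).$$
The claim follows because $6\sqrt2<9$. □

### C.2 Proof of Corollary 2

For $\gamma\ge\gamma_0$ we have $\delta\le\sigma/4$ and $L\le g/16$, where $g=\gamma\sigma^2$. By Theorem 4, an eigenvalue that is not of the second kind has modulus $r\le\gamma\delta^2\le g/16$.

Suppose such an eigenvalue were not real. Every nonzero $s$ would then be large in the sense of Appendix B.3, and (12) would give $L^2\ge k_0/32\ge g^2/32$. This contradicts $L\le g/16$. So the eigenvalue is real. It is smaller than both $g/2$ and $k_0/(4L)$, and hence at least $\mu$ by (11).

For the phase, the first part shows that non-real eigenvalues satisfy
$$\operatorname{Re}\lambda\ge\gamma\big((\sigma-\delta)^2-\delta^2\big)=(1-o(1))\gamma\sigma^2,$$
uniformly on $\mathcal G$. Theorem 2 and $\omega\to L/8$ now give the upper bound.

For the lower bound, use (9) with $h>0$ determined by $h^2-th=\gamma\sigma^2$. As $\gamma\to\infty$, we have $\beta\to L/2$, $t\to\sqrt{3L/8}$ and $h^2\sim\gamma\sigma^2$. Since $\sigma<\Sigma$, the example lies in $\mathcal G$ for large $\gamma$. The coefficients of the quartic in Appendix B.2 still converge, so (10) holds with $L/8$ in place of $\omega$. This eigenvalue has the required ratio. □

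### C.3 Proof of Theorem 5

For odd $N$, let $T_N$ be the Chebyshev polynomial of the first kind and put
$$F_N(u)=\frac{(-1)^{(N-1)/2}\,T_N(u)}{Nu}=\frac{\sin(N\arcsin u)}{Nu}.$$
As a polynomial in $u^2$, it has degree $(N-1)/2$, value $1$ at $0$, and all its roots in $(0,1)$. We use three bounds.

1. For $u\in[-1,1]$, we have $|F_N(u)|\le\min\{1,1/(N|u|)\}$.
2. For complex $|u|\le5/8$, we have $|F_N(u)|\le\cosh(\frac43N|\operatorname{Im}u|)/(N|u|)$. This holds because $|\arcsin'|\le4/3$ on that disc, $\arcsin$ is real on its real diameter, and $|\sin v|\le\cosh(\operatorname{Im}v)$.
3. For all complex $u$, we have $|F_{2J+1}(u)|\le(4|u|^2+4)^J$. This follows by factoring, since the leading coefficient has modulus at most $4^J$.

Choose an odd $N\in[6\sqrt\chi,8\sqrt\chi]$. With $\lambda=\gamma z^2$, define
$$q(\lambda)=F_{2J+1}\Big(\frac{4z}\sigma\Big)\,F_N\Big(\frac z{2\Sigma}\Big)^{12J+2}.$$
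This is a polynomial in $\lambda$ with $q(0)=1$ and positive roots. Its degree is
$$J+(12J+2)\frac{N-1}2\le(49J+8)\sqrt\chi.$$
Take the reciprocals of its roots, with multiplicity, as the step sizes. Then $\rho=\max_{\lambda\ne0}|q(\lambda)|$. We bound $q$ on the two kinds of eigenvalues in Corollary 2.

**First kind.** Here $z$ is real and $\sqrt{\mu/\gamma}\le z\le\sigma/4$. Bound 1 gives
$$|q(\lambda)|\le\frac{\sqrt{\gamma\sigma^2/\mu}}{4(2J+1)}\le\frac12 .$$

**Second kind.** Here $3\sigma/4\le|z|\le5\Sigma/4$ and $|\operatorname{Im}z|\le\sigma/4$. Put $\tau=N\sigma/(2\Sigma)\in[3,4]$. The function $\cosh(\tau/3)/\tau$ is convex on this interval and below $0.52$ at both endpoints. Bound 2 therefore gives
$$\Big|F_N\Big(\frac z{2\Sigma}\Big)\Big|\le\frac{\cosh(\tau/3)}{\tau}\cdot\frac\sigma{|z|}\le0.52\,\frac\sigma{|z|}<0.7 .$$
Bound 3 gives $|F_{2J+1}(4z/\sigma)|\le(72|z|^2/\sigma^2)^J$. Combining these,
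$$|q(\lambda)|\le\big(72\cdot0.52^2\cdot0.7^{10}\big)^J\cdot0.7^2<\frac12 .$$

This proves the first statement. Under the hypotheses of the second, every $p_i$ lies in $[\sigma,\Sigma]$. By Theorem 4, all eigenvalues are then of the second kind, so $M$ is invertible and the last estimate applies with $J=0$. □
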